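# On a Short Derivation of Multiply Sectioned Bayesian Networks from Five Basic Commitments

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xiang and Lesser showed that a multiagent system obeying five basic commitments must be a multiply sectioned Bayesian network (MSBN) or an equivalent. We give a short, self-contained proof. The commitments were stated in words, so we first fix their meaning. Variables are finite-valued, the joint distribution factorizes over the acyclic union of the agents' graphs, beliefs are always exact posteriors, and the message schedule is arbitrary but set in advance. Inference must succeed for all such distributions and all locally observed events. We also treat the convention of the original proof, where only values of variables are observed but a counterexample may choose the dependence structure and one private variable. One exchange argument on a spanning tree and two parity examples replace the classification of loops, the parameter counting and the d-separation analysis. (Keywords: multiagent system, Bayesian network, junction tree, message passing, parity)

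## I. INTRODUCTION

Suppose that several agents monitor overlapping parts of an uncertain domain. Each makes its own observations, and may tell a neighbor only what it believes about the variables they share. Each must nevertheless reach the belief it would have if it had seen every observation. MSBNs [10], [12] achieve this under two constraints: the agents form a hypertree, and their interfaces are d-sepsets.

Can either constraint be avoided? Xiang and Lesser [11, Theorem 22] answered that both follow from five *basic commitments* (BCs). Their proof sorts loops into four types. It refutes one three-agent loop by counting parameters, extends the refutation in three stages, and treats the remaining loops separately. It then cites a result to pass from trees to junction trees, and reaches the d-sepset condition through conditional independence and d-separation.

We prove the theorem directly, with the commitments read as in Section III. First, we show that a maximum-weight spanning tree of the organization is already a hypertree. If it were not, it would yield a cut across which a certain parity cannot be communicated. Second, another parity example shows that some agent holds each variable together with all its parents, which includes the d-sepset condition. Third, these two conditions suffice for exact inference, so every other link can be dropped. No outside result is used.

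Several ideas are borrowed. Comparing two situations that produce the same messages is the method of [11]. Jensen and Jensen [5, Section 5] use equalities around a chordless cycle to argue informally that local propagation requires triangulation. Parity constraints go back to Tseitin [8], and Atserias and Kolaitis [1] use them to separate local from global consistency. It is also known that maximum-weight spanning trees are junction trees *when a junction tree exists* [3], [4], [7]. To our knowledge, the new step is the choice of cut in Lemma 4, which lets one construction prove existence.

Section II recalls MSBNs and Section III states the model. Sections IV to VII contain the proof. Section VIII shows that the two conventions on observations give the same theorem.

## II. OVERVIEW OF MSBNS

Let $V=V_1\cup\dots\cup V_n$ be a finite set of variables. Each variable has finitely many values, among which we name two 0 and 1. Agent $i$ *holds* the variables of its *subdomain* $V_i$.

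*Definition 1:* An *organization* is a connected graph on the agents in which each link $\{i,j\}$ has a nonempty *interface* $V_i\cap V_j$. It is a *junction tree* if it is a tree and a variable held by two agents is held by every agent on the path between them.

In a directed acyclic graph (DAG) $G$ over $V$, the *family* of $x$ consists of $x$ and its parents $\pi(x)$. A family is *local* if some subdomain contains it. A distribution $P$ *factorizes* over $G$ if $P=\prod_x P(x\mid\pi(x))$. The next definition collects Definitions 1 to 4 of [11].

*Definition 2:* An *MSBN* consists of a connected DAG that is the union of its subgraphs induced by the subdomains, an organization, and a distribution $P$, such that:

1. The organization is a junction tree, called the *hypertree*.
2. Each interface is a *d-sepset*: for each of its variables $x$, some subdomain contains $\pi(x)$.
3. For each $x$, one occurrence of $x$, in a subdomain containing its family, is assigned $P(x\mid\pi(x))$. The other occurrences are assigned the constant 1. The product of all these potentials is $P$.

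## III. ON COHERENT COMMUNICATION

Let $P$ be the joint prior distribution. Agent $i$ observes an event $e_i$ determined by $V_i$, possibly the sure event. For a set $J$ of agents, write $e_J=\bigcap_{j\in J}e_j$. Write $e$ for the intersection of all the observations, and assume $P(e)>0$. We keep the numbering of the commitments in [11], and defer BC 3 to Section VI.

*BC 1:* Beliefs are exact Bayesian probabilities. At each moment, the belief of agent $i$ is $P(V_i\mid e_J)$ for some set $J$ containing $i$.

*BC 2:* A message over a link is the marginal of the sender's current belief on the interface.

*BC 4:* Agent $i$ structures its knowledge by a DAG $G_i$ over $V_i$. As in [11, Sections VI and VIII], the arcs express a single acyclic dependence relation. That is, $G=\bigcup_iG_i$ is a DAG and $P$ factorizes over it.

*BC 5:* The joint prior agrees with each agent: the prior belief of agent $i$ is $P(V_i)$.

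The argument of [11] rejects a design when message passing on it cannot be correct "in general". We make this requirement explicit.

*Definition 3:* A *scheme* for an organization $H$ has two parts. One is a finite sequence of directed links, along which messages are sent in turn. The other is a rule for each agent and each step, which computes the agent's belief from its prior belief, its observation and the messages it has received. Both parts are arbitrary and may depend on the subdomains, $G$ and $H$.

The organization is *coherent* if some scheme obeys BC 1 and BC 2 and ends with the belief $P(V_i\mid e)$ at every agent $i$, for all $P$ that factorize over $G$ and all observations.

The order and number of messages are unrestricted. Fixing them in advance, and requiring beliefs to be true posteriors, prevents an agent from spelling out its observation in the timing of messages or in the digits of an invented belief. The proof of [11, Theorem 11] excludes these devices as well: it takes the observer's messages to be true posteriors, and infers equal beliefs from equal messages.

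In the counterexamples below, only the values 0 and 1 have positive probability. We ignore all other values, and add variables modulo 2.

## IV. ON HYPERTREE ORGANIZATION

### A. An example

Take three mutually linked agents with subdomains $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$, where $a,b,c$ are independent fair bits. The first observes $a=b+t$, where $t$ is 0 or 1, and the third observes $a=c$. The second ought to conclude that $c=b+t$. But every message from the first agent is uniform, so the others never learn $t$.

In general, $b$ is replaced by the sum of the variables in a suitable interface $I$, and all variables outside $I$ play the part of $a$ and $c$.

### B. Choosing a cut

The *weight* of a spanning tree is the sum of the sizes of its interfaces.

*Lemma 4:* Let $T$ be a maximum-weight spanning tree of an organization $H$. If $T$ is not a junction tree, then there are a set $I\subseteq V$, a variable $s\notin I$, a partition of the agents into $A$ and $B$, and agents $p\in A$ and $q\in B$, such that:

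1. No link of $H$ between $A$ and $B$ has an interface that properly contains $I$.
2. Both $p$ and $q$ hold all of $I$. Each is reached from a holder of $s$ by a path, possibly without links, on which every interface has a variable outside $I$.

*Proof:* Some path in $T$ joins two holders of a variable $s$ and has a link whose interface omits $s$. Among such links of this path, choose a link $\ell$ with a smallest interface $I$. Deleting $\ell$ splits $T$ into $A$ and $B$. A link violating (1) could replace $\ell$ and give a heavier tree, so (1) holds.

No interface on the path is a proper subset of $I$, since it would omit $s$ and be smaller. Walk from each end of the path toward $\ell$, and stop just before the first link with interface $I$. Neither walk crosses $\ell$, so they stop at agents $p\in A$ and $q\in B$. These satisfy (2). ∎

### C. Hiding a bit

*Proposition 5:* If $H$ is coherent, then each maximum-weight spanning tree of $H$ is a junction tree.

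*Proof:* Suppose not, apply Lemma 4, and put $\sigma=\sum_{y\in I}y$. Let all variables be independent fair bits. This prior factorizes over any DAG. For $t\in\{0,1\}$, consider the following observations:

- Every agent observes that its variables outside $I$ are all equal.
- Agent $p$ also observes that their common value is $\sigma+t$.

Let $L_t$ be the set of configurations in which every variable outside $I$ equals $\sigma+t$. Then $L_t\subseteq e$, so $P(e)>0$.

*Agent $q$ must learn $t$.* By Lemma 4(2), both $p$ and $q$ hold variables outside $I$, and the equalities along the two paths force these variables to equal $s$. Hence $e$ implies $v+\sigma=t$ for any $v\in V_q\setminus I$. As $q$ holds both $v$ and $I$, its final beliefs for $t=0$ and $t=1$ must differ.

*No message from $A$ to $B$ depends on $t$.* Consider a message from $i\in A$ to an agent of $B$, over an interface $W$. By BC 1 and BC 2, it is $P(W\mid e_J)$ with $i\in J$. The event $e_J$ is defined by linear equations modulo 2, so the nonempty fibers of its projection to $W$ have equal size. The message is therefore uniform on that projection.

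Let $Z$ be the set of assignments to $W$ that are constant on $W\setminus I$. The projection lies in $Z$, because $e_J\subseteq e_i$. Conversely, each assignment in $Z$ extends to a member of $L_t\subseteq e_J$. This is immediate if $W\subseteq I$. Otherwise, by Lemma 4(1), $W$ omits some variable of $I$, which can be set to give $\sigma$ the required value. Thus the message is uniform on $Z$ for both values of $t$.

The agents of $B$ have the same priors and observations in both runs, and receive the same messages from $A$. By induction on the steps, their beliefs are the same in both runs. This is a contradiction at $q$. ∎

## V. ON AGENT INTERFACES

The d-sepset condition follows from a statement that does not mention the tree.

*Proposition 6:* If $H$ is coherent, then every family of $G$ is local.

*Proof:* Suppose that the family $F$ of $x$ is not local. For $t\in\{0,1\}$, define $P_t$ by letting the variables other than $x$ be independent fair bits and setting

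$$x=t+\sum_{y\in\pi(x)}y .$$

Then $P_t$ factorizes over $G$ and is uniform on the solutions of $\sum_{y\in F}y=t$. Every subdomain omits a member of $F$, so every $P_t(V_i)$ is uniform.

Let each agent observe the value 0 for each parent of $x$ that it holds. Every agent has the same prior belief and observation under $P_0$ and $P_1$, so the two runs of any scheme coincide. Yet a holder of $x$ must end certain that $x=t$. This is a contradiction. ∎

## VI. ON THE SIMPLEST ORGANIZATION

The two necessary conditions are also sufficient, by the two-pass propagation of Jensen, Lauritzen and Olesen [6]. We verify that it fits Definition 3.

*Theorem 7:* An organization is coherent if and only if it contains a spanning junction tree and every family of $G$ is local.

*Proof:* [Necessity] Apply Propositions 5 and 6.

[Sufficiency] Root the junction tree and ignore the other links. Let agent $i$ have parent $j$, let $I=V_i\cap V_j$, and let $D$ consist of $i$ and its descendants. Only the variables of $I$ are held both inside and outside $D$, and each family lies on one side. So $P$ is a product of one function for each side, and the two sides are conditionally independent given $I$. With $0/0=0$, for any $J$ disjoint from $D$ this gives

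$$P(V_j\mid e_{J\cup D})\ \propto\ P(V_j\mid e_J)\,\frac{P(I\mid e_D)}{P(I)},\tag{1}$$

$$P(V_i\mid e)\ =\ P(V_i\mid e_D)\,\frac{P(I\mid e)}{P(I\mid e_D)}.\tag{2}$$

Each agent starts by conditioning on its own observation. In the inward pass, agent $i$ sends $P(I\mid e_D)$ after hearing from all its children, and its parent applies (1). The root then has its posterior given $e$. In the outward pass, each parent sends $P(I\mid e)$ and the child applies (2). All beliefs and messages obey BC 1 and BC 2. ∎

The remaining commitment prefers simpler organizations. We need only the following form, which holds in particular for a coherent organization with the fewest links.

*BC 3:* The agents use a coherent organization $H$ such that no proper spanning subgraph of $H$ is a coherent organization.

## VII. ON BELIEF ASSIGNMENT

We can now prove Theorem 22 of [11]. That theorem concludes with an MSBN "or some equivalent", and our statement identifies the equivalent.

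*Theorem 8:* Let a multiagent system satisfy BC 1 through BC 5, as stated above. Then its organization $H$, its DAG $G$ and its distribution $P$ admit an assignment of potentials satisfying conditions 1 to 3 of Definition 2. If $G$ is connected, as it is whenever all $G_i$ are, the result is an MSBN. Otherwise it is a product of independent MSBNs, one for each component of $G$.

*Proof:* By Theorem 7, every family is local and $H$ contains a spanning junction tree, which is itself coherent. By BC 3, $H$ equals this tree. This is condition 1. Condition 2 holds because families are local.

Give agent $i$ the subgraph of $G$ induced by $V_i$. It contains $G_i$, so these subgraphs have union $G$. For each $x$, choose an agent holding its family. By BC 5, that agent obtains $P(x\mid\pi(x))$ from its own prior belief, with arbitrary choices at parent configurations of probability zero. Assign this table to its occurrence of $x$, and assign 1 to the other occurrences. By BC 4, the product is $P$. This is condition 3.

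If all $G_i$ are connected, so is $G$, because linked agents share a variable. In general, let $C$ be a component of $G$. The holders of each $x\in C$ form a subtree of $H$, and the subtrees for the two ends of an arc meet. The union of these subtrees is therefore a tree, and each of its interfaces meets $C$. With subdomains $V_i\cap C$ and the potentials of the variables in $C$, it gives an MSBN. The distributions of these MSBNs multiply to $P$. ∎

The last case of the theorem cannot be omitted, since adding an isolated private variable violates no commitment.

## VIII. ON OBSERVATION PATTERNS

Definition 3 fixes the DAG and lets agents observe events. The counterexample in [11, Section IV-B] follows another convention. It observes only the value of a variable, but it chooses the dependence structure and gives the observer a private variable. We show that this makes no difference.

Call $H$ *value-coherent* if the requirement of Definition 3, restricted to observations that assign values to variables, can be met in each of the following cases:

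- for $G$;
- for every DAG with local families over $V\cup\{d\}$, where $d$ is a new binary variable private to any one agent.

*Proposition 9:* An organization is value-coherent if and only if it is coherent. Hence Theorems 7 and 8 hold under either convention.

*Proof:* A private variable does not disturb a junction tree, so coherence implies value-coherence by Theorem 7. Conversely, let $H$ be value-coherent. The proof of Proposition 6 observes only values, so the families of $G$ are local. By Theorem 7, it remains to find a spanning junction tree in $H$.

Suppose there is none, and apply Lemma 4. Let $C$ be the set of variables outside $I$ held on its two paths. Let $s$ and the variables of $V\setminus C$ be independent fair bits. Visit the agents of each path in order. Each holds $s$ or an earlier variable of $C$; make its new variables of $C$ copies of that one. Finally, give $p$ the private variable $d=u+\sigma$, where $u\in V_p\cap C$ and $\sigma=\sum_{y\in I}y$. This is a Bayesian network with local families, in which $d=s+\sigma$.

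Let the only observation be $d=t$. An interface $W$ between $A$ and $B$ either lies within $I$ or omits a variable of $I$. In both cases $d$ is independent of $W$, so every message over $W$ is $P(W)$. As before, the beliefs in $B$ do not depend on $t$. Yet $q$ must conclude that $v+\sigma=t$ for $v\in V_q\setminus I$, a contradiction. ∎

One cannot both fix the DAG and allow only observed values, because the theorem then fails. With indices modulo 3, take $V_i=\{h,x_i,x_{i+1}\}$ and arcs $h\to x_i$, and link all three agents. Observing values leaves the $x_i$ independent given $h$. After one round of messages, agent $i$ can compute $P(V_i\mid e_i,e_{i+1})$ as in (1). After a second round, it can form

$$P(V_i\mid e_{i+1},e_{i+2})=P(h,x_{i+1}\mid e_{i+1},e_{i+2})\,P(x_i\mid h,e_{i+2})$$

and condition on $e_i$. So inference on the triangle is exact. No link can be dropped, since under the uniform prior an observed $x_i$ can reach its other holder only over their common link.

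## IX. CONCLUSION

With the commitments read as in Section III, the MSBN representation follows from two uses of one fact: a marginal on a set that omits a term of a sum of fair bits says nothing about that sum. Applied at a cut of a maximum-weight spanning tree, this forces the hypertree. Applied to a family, it forces the d-sepsets.

Proposition 5 is related to the theorems of Vorob'ev [9] and of Beeri, Fagin, Maier and Yannakakis [2], that local consistency guarantees global consistency only for acyclic families of sets. The unified proof in [1] reduces to minimal non-chordal and non-conformal hypergraphs before it applies a modular counting construction. Lemma 4 needs no such classification. It also finds the tree inside the given organization, which is what BC 3 requires.

Theorem 7 also says exactly which loops are harmless. Corollary 12 of [11] excludes every organization with a *nondegenerate* loop, that is, a loop on which no interface is contained in all the others. This is too broad if read literally. Link the four subdomains $\{a,b,c\}$, $\{a,b,x\}$, $\{b,c,y\}$ and $\{a,c,z\}$ in all possible ways. The last three form a nondegenerate loop, yet the star centered at the first is a junction tree. When families are local, an organization may have loops of any type, provided that it contains a spanning junction tree.
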